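# A Short Proof of Consistency for Factor-Based Bayesian Risk Analysis in Stochastic Simulations

Claude

*Autonomous unpublished manuscript*

Xie, Li and Zhang proposed credible intervals for the quantiles of a simulation driven by a Gaussian copula factor model. Their main theorem says that these intervals shrink to the true quantiles, provided that the prior supports the true correlation matrix, the marginal posteriors are consistent, and the output distribution and its quantiles satisfy continuity conditions. We give a short, self-contained proof. Because ranks ignore scale, an elementary comparison of two normal densities bounds the rank likelihood from below for every data set. This yields posterior consistency at every positive definite correlation matrix in the support of the prior, with no model selection theory and no martingale argument. Stirling's formula then handles the simulation error. As in the original proof, the simulation budget grows before the amount of data does. We make explicit three conventions that the original leaves implicit: the outputs obey a law of large numbers, the quantile prior is proper and supports the quantiles, and the quantiles are unique. Examples show that neither uniqueness nor the order of limits can simply be dropped.

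CCS Concepts: • **Computing methodologies** → *Modeling and simulation*

Additional Key Words and Phrases: Gaussian copula, factor model, rank likelihood, posterior consistency, input uncertainty, quantile

## 1 INTRODUCTION

A simulation estimate of risk has two sources of error. The input distribution is fitted to finitely many observations, and the simulation runs for a finite time. Xie, Li and Zhang [17] account for both in a single credible interval (CrI). They learn the marginals nonparametrically, learn a factor-structured correlation matrix from the ranks of the data [7], and learn the output quantiles from Jeffreys' substitution likelihood [2, 10]. Their main result, Theorem 3.4 of [17], is that the CrI converges to the true quantile.

The proof in [17] has three supports. The first is consistent selection of the number of factors, which is obtained by assuming an asymptotic expansion for marginal likelihoods of singular models. That assumption is not among the hypotheses of the main theorem. The second is the rank likelihood theorem of Murray et al. [14], which is stated for almost every correlation matrix. The third is a proposition of Lancaster and Jun [12], which compares the quantile posterior density at two fixed points.

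Existing consistency proofs for rank likelihoods follow two main routes. Gu and Ghosal [4], Murray et al. [14] and Feldman and Gu [3] use Doob's martingale argument, which leaves a null set of parameters untreated. Nazari and Arashi [15] derive contraction rates for a graphical model with a horseshoe prior from a general theorem based on sieves and entropy bounds. Hoff, Niu and Wellner [9] obtain the local limit of the rank likelihood ratio by comparison with normal models.

*Our observation is that a crude but pointwise bound on the rank likelihood is enough.* A correlation matrix near the truth, once slightly inflated, has a normal density that dominates the true one up to a factor near one. The inflation has no effect on the ranks.

The other ingredients are classical. Playing an exponential error bound against a lower bound on the marginal likelihood is the method of Schwartz [16], and our change of measure from the prior predictive law is in the spirit of Kleijn [11]. Estimating copula correlations through Kendall's tau and Hoeffding's inequality follows Liu et al. [13]. Scale invariance of the rank constraints is well known; Hoff and Basu [8] use it to accelerate sampling. The entropy form of a multinomial probability is the method of types [1], and the large-sample behavior of the substitution likelihood is studied by Hjort and Walker [5].

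This paper contributes the following.

- We prove exponential concentration of the rank posterior at every positive definite correlation matrix in the support of the prior, for continuous marginals. The number of factors plays no role.
- We deduce Theorems 3.2 and 3.4 of [17] under their stated conditions, the latter with the conventions and order of limits set out below. We use none of the three supports above. Besides calculus and basic convergence theorems, we need only Hoeffding's inequality and Stirling's formula.
- We show that the main theorem can fail if the quantiles are not unique, or if the two limits are taken at arbitrary relative speeds.

Section 2 describes the procedure. Section 3 states the results, Section 4 examines their scope, and Section 5 concludes. The proofs are in the Appendix.

## 2 PROBLEM STATEMENT AND PROPOSED APPROACH

An input model is a Gaussian copula distribution

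$$F(x_1,\ldots,x_d)=\Phi_d\big(\Phi^{-1}[F_1(x_1)],\ldots,\Phi^{-1}[F_d(x_d)];\mathbf C\big),$$

where $\Phi_d(\cdot;\mathbf C)$ is the distribution function of $\mathcal N_d(\mathbf 0,\mathbf C)$. The true model $F^c$ has continuous marginals $F_j^c$ and correlation matrix $\mathbf C^c$. We observe i.i.d. vectors $\mathbf X_1,\ldots,\mathbf X_m$ from $F^c$. The latent vectors $\mathbf Z_i$, with $Z_{ij}=\Phi^{-1}[F_j^c(X_{ij})]$, are i.i.d. $\mathcal N_d(\mathbf 0,\mathbf C^c)$. Almost surely, the observed and latent arrays have the same array $\mathbf r$ of columnwise ranks.

Write $\mathrm P_{\mathbf C}$ for probability when the $\mathbf Z_i$ have covariance $\mathbf C$. The *rank likelihood* $\mathcal L_{\mathbf C}(\mathbf r)$ is the $\mathrm P_{\mathbf C}$-probability of the rank array $\mathbf r$. For a prior $\Pi$ on positive definite correlation matrices, the posterior is

$$\Pi(d\mathbf C\mid\mathbf r)=\frac{\mathcal L_{\mathbf C}(\mathbf r)\,\Pi(d\mathbf C)}{\bar{\mathcal L}(\mathbf r)},\qquad \bar{\mathcal L}(\mathbf r)=\int\mathcal L_{\mathbf C}(\mathbf r)\,\Pi(d\mathbf C).\tag{1}$$

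In [17], $\Pi$ is induced by a prior on the number of factors and the loadings. Since the likelihood depends on these only through $\mathbf C$, (1) is the resulting posterior of $\mathbf C$. A posterior sample $\tilde F$ combines a draw $\tilde{\mathbf C}$ from (1) with draws $\tilde F_j$ from the marginal posteriors. As in the theory of [17], all posterior draws are exact.

At an input model $F$, we simulate $R$ replications of length $L$. Let $H_n$ be the empirical distribution function of the $n=RL$ outputs, and let $G_F$ be the steady-state output distribution. For levels $0=p_0<p_1<\cdots<p_\gamma<p_{\gamma+1}=1$, the targets are

$$q_\ell(F)=\sup\{y:G_F(y)\le p_\ell\},\qquad \ell=1,\ldots,\gamma .$$

An ordered vector $\mathbf q=(q_1,\ldots,q_\gamma)$ cuts the line into $\gamma+1$ cells, closed on the right. If $\mu_\ell$ outputs fall in the $\ell$th cell, the *substitution likelihood* is

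$$s(\mathbf q)=\binom{n}{\mu_1,\ldots,\mu_{\gamma+1}}\prod_{\ell=1}^{\gamma+1}(p_\ell-p_{\ell-1})^{\mu_\ell}.\tag{2}$$

Given a prior $\nu$ on ordered vectors, the quantile posterior $\nu_n(d\mathbf q)$ is proportional to $s(\mathbf q)\nu(d\mathbf q)$.

Fix $B\ge1$ and $\alpha\in(0,1)$. We draw input models $\tilde F^{(1)},\ldots,\tilde F^{(B)}$, simulate at each, and draw $\tilde q_{\ell,b}$ from the $\ell$th marginal of the $b$th quantile posterior. In terms of order statistics over $b$,

$$\mathrm{CrI}(q_\ell)=\big[\tilde q_{\ell,(\lceil B\alpha/2\rceil)},\ \tilde q_{\ell,(\lceil B(1-\alpha/2)\rceil)}\big].\tag{3}$$

Three conventions apply to each sampled input model $F$.

- **(S1)** For every $y$, $H_n(y)\to G_F(y)$ in probability as $n\to\infty$.
- **(S2)** The prior $\nu$ is a probability measure that gives positive mass to every neighborhood of $\mathbf q(F)=(q_1(F),\ldots,q_\gamma(F))$.
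- **(S3)** The quantiles are unique: $G_F(y)<p_\ell$ for all $y<q_\ell(F)$.

They are not listed in Theorem 3.4 of [17], but enter its proof through the result quoted from [12]. Convention (S1) says that the outputs estimate $G_F$, and it holds for independent replications of a stationary ergodic run. The truncated normal prior of [17] satisfies (S2). Section 4.1 shows that the theorem is false without (S3).

Below, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_\infty$ is the supremum norm, and $\phi_{\mathbf A}$ is the $\mathcal N_d(\mathbf 0,\mathbf A)$ density. We write $\mathbf A\preceq\mathbf A'$ when $\mathbf A'-\mathbf A$ is positive semidefinite. An unsubscripted $\mathrm P$ covers the data, the posterior draws and the simulation.

## 3 CONSISTENCY OF THE BAYESIAN FRAMEWORK

We treat the input model in Section 3.1 and the quantile response in Section 3.2, and combine them in Section 3.3. Conditions (B1)–(B3), (C1) and (D1) are those of [17].

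### 3.1 Convergence of the Input Model

For $t>1$, let $U_t$ be the set of correlation matrices $\mathbf C$ with $t^{-1}\mathbf C^c\preceq\mathbf C\preceq t\,\mathbf C^c$. When $\mathbf C^c$ is positive definite, $U_t$ is a neighborhood of $\mathbf C^c$.

**Lemma 3.1.** *Suppose that $\mathbf C^c$ is positive definite. For every $t>1$, every $\mathbf C\in U_t$ and every rank array $\mathbf r$,*

$$\mathcal L_{\mathbf C^c}(\mathbf r)\le t^{dm}\,\mathcal L_{\mathbf C}(\mathbf r).$$

If the data were generated from a matrix drawn from the prior, then a posterior draw would be exponentially unlikely to lie far from a Kendall-type estimator. Lemma 3.1 transfers this fact to data generated from $\mathbf C^c$, at an exponential cost whose rate we can make as small as we wish.

- **(B1)** $\Pi$ gives positive mass to every neighborhood of $\mathbf C^c$.
- **(B2)** $\mathbf C^c$ has a factor decomposition $\Lambda\Lambda^\top+\Sigma$, where $\Sigma$ is diagonal with positive diagonal entries.
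- **(B3)** For each $j$, $\|\tilde F_j-F_j^c\|_\infty\to0$ in probability as $m\to\infty$.

We use (B2) only to know that $\mathbf C^c$ is positive definite.

**Theorem 3.2.** *Suppose that (B1) and (B2) hold.*

*(i) For every $\epsilon>0$ there are constants $M,c>0$ such that $\mathrm P(\|\tilde{\mathbf C}-\mathbf C^c\|\ge\epsilon)\le Me^{-cm/2}$ for all $m\ge2$. Consequently, $\Pi(\|\mathbf C-\mathbf C^c\|\ge\epsilon\mid\mathbf r)\to0$ almost surely.*

*(ii) If (B3) also holds, then $\|\tilde F-F^c\|_\infty\to0$ in probability. If (B3) holds conditionally on almost every data sequence, so does this conclusion.*

### 3.2 Convergence of the Quantile Posterior

Up to polynomial factors, (2) decays exponentially at a rate given by the relative entropy between the observed and nominal cell frequencies. This rate is small near the true quantiles and is bounded away from zero outside any neighborhood of them.

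- **(C1)** For each sampled input model $F$, $G_F$ is continuous at $q_1(F),\ldots,q_\gamma(F)$.

**Theorem 3.3.** *Suppose that $F$ satisfies (C1) and (S1)–(S3). For every $\epsilon>0$,*

$$\nu_n\big(\|\mathbf q-\mathbf q(F)\|_\infty>\epsilon\big)\to0\quad\text{in probability as }n\to\infty .$$

### 3.3 Convergence of the Credible Intervals

The proof in [17] lets $R$ and $L$ depend on the sampled input models. Thus the simulation budget grows first and the amount of data second, and we state the theorem in that order.

- **(D1)** For every $\epsilon>0$ there is $\delta>0$ such that $\|F-F^c\|_\infty<\delta$ implies $|q_\ell(F)-q_\ell(F^c)|<\epsilon$ for all $\ell$.

**Theorem 3.4.** *Suppose that (B1)–(B3), (C1) and (D1) hold, with the conventions (S1)–(S3). For $\epsilon>0$, let $E_{m,n}$ be the event that, for some $\ell$, an endpoint of $\mathrm{CrI}(q_\ell)$ is farther than $\epsilon$ from $q_\ell(F^c)$. Then*

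$$\lim_{m\to\infty}\ \limsup_{n\to\infty}\ \mathrm P(E_{m,n})=0 .$$

*In the same order of limits, the conditional probability of $E_{m,n}$ given the sampled input models and the simulation outputs tends to zero in probability.*

## 4 SCOPE OF THE RESULTS

### 4.1 Uniqueness and the Order of Limits

Take $\gamma=B=1$ and $p_1=1/2$, so that the CrI is a single draw $\tilde q$. Let $\nu$ be normal with mean $3/2$, and take any input setting that satisfies (B1)–(B3). Given $F$, let the outputs be i.i.d. from

$$(1-u)\,\mathrm{Unif}\big([0,1]\cup[2,3]\big)+u\,\mathrm{Unif}[0,3],\qquad u=u(F).$$

*Uniqueness cannot be dropped.* Set $u\equiv0$. Then $q_1(F)=2$ for every $F$, and all hypotheses except (S3) hold. The law of $\tilde q$ is symmetric about $3/2$, so $\mathrm P(\tilde q\le3/2)\ge1/2$ for all $m$ and $n$.

*The limits cannot be taken at arbitrary speeds.* Set $u(F^c)=1$, and $u(F)=\|F-F^c\|_\infty$ for $F\ne F^c$. Every output law now has the unique median $3/2$, and all hypotheses hold. Suppose that $\Pi$ has no atom at $\mathbf C^c$. Then $\tilde F\ne F^c$ almost surely, and Theorem 3.2 gives $\mathrm E\,u(\tilde F)\to0$.

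Choose $n=n(m)\to\infty$ so slowly that $n\,\mathrm E\,u(\tilde F)\to0$. With probability tending to one, no output lies in $(1,2)$, so $s$ is constant there. On that event,

$$\nu_n\big([5/4,7/4]\big)\le\frac{\nu([5/4,7/4])}{\nu((1,2))}<1 .$$

Hence $\tilde q$ does not converge in probability to $3/2$.

### 4.2 The Number of Common Factors

Our argument does not use Theorem 3.1 of [17], which concerns the number of factors. For completeness, we condense its proof; the idea is the same as in [17].

For $1\le k\le k_{\max}$, let $\bar{\mathcal L}_k$ and $\hat{\mathcal L}_k$ be the marginal and maximized rank likelihoods of the $k$-factor model. Let $k^0$ be the true number of factors. That theorem assumes bounded prior odds and the following.

- $\log\bar{\mathcal L}_k=\log\hat{\mathcal L}_k-t_k\log m+s_k\log\log m+O_p(1)$, with $t_k$ strictly increasing in $k$.
- For $k>k^0$, $\hat{\mathcal L}_k/\hat{\mathcal L}_{k^0}=O_p(1)$.
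- For $k<k^0$, $\hat{\mathcal L}_k/\hat{\mathcal L}_{k^0}<e^{-\delta_km}$ with probability tending to one, where $\delta_k>0$.

The posterior odds of $k$ against $k^0$ are then

$$O_p(1)\,\big(\hat{\mathcal L}_k/\hat{\mathcal L}_{k^0}\big)\,m^{t_{k^0}-t_k}(\log m)^{s_k-s_{k^0}}.$$

They tend to zero in probability, by the power of $m$ when $k>k^0$ and by the exponential when $k<k^0$. There are finitely many $k$, so the posterior probability of $k^0$ tends to one in probability.

## 5 CONCLUSION

Under the conditions of [17] and the conventions (S1)–(S3), consistency of the credible intervals follows from one inequality between normal densities and one application of Stirling's formula. The factor structure matters only in making the true correlation matrix positive definite and placing it in the support of the prior. In particular, the intervals converge whether or not the number of factors is estimated consistently.

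## REFERENCES

[1] T. M. Cover and J. A. Thomas. 2006. *Elements of Information Theory* (2nd ed.). Wiley.

[2] D. B. Dunson and J. A. Taylor. 2005. Approximate Bayesian inference for quantiles. *Journal of Nonparametric Statistics* 17, 385–400.

[3] J. Feldman and Y. Gu. 2026. Identifiable Bayesian deep generative copulas with unknown layer widths for data with arbitrary marginal distributions. arXiv:2605.27523.

[4] J. Gu and S. Ghosal. 2009. Bayesian ROC curve estimation under binormality using a rank likelihood. *Journal of Statistical Planning and Inference* 139, 2076–2083.

[5] N. L. Hjort and S. G. Walker. 2009. Quantile pyramids for Bayesian nonparametrics. *Annals of Statistics* 37, 105–131.

[6] W. Hoeffding. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

[7] P. D. Hoff. 2007. Extending the rank likelihood for semiparametric copula estimation. *Annals of Applied Statistics* 1, 265–283.

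[8] P. Hoff and S. Basu. 2026. Extended rank regression for all ordinal data. arXiv:2607.25006.

[9] P. D. Hoff, X. Niu, and J. A. Wellner. 2014. Information bounds for Gaussian copulas. *Bernoulli* 20, 604–622.

[10] H. Jeffreys. 1961. *Theory of Probability* (3rd ed.). Clarendon Press.

[11] B. J. K. Kleijn. 2016. On the frequentist validity of Bayesian limits. arXiv:1611.08444.

[12] T. Lancaster and S. J. Jun. 2010. Bayesian quantile regression methods. *Journal of Applied Econometrics* 25, 287–307.

[13] H. Liu, F. Han, M. Yuan, J. Lafferty, and L. Wasserman. 2012. High-dimensional semiparametric Gaussian copula graphical models. *Annals of Statistics* 40, 2293–2326.

[14] J. S. Murray, D. B. Dunson, L. Carin, and J. E. Lucas. 2013. Bayesian Gaussian copula factor models for mixed data. *Journal of the American Statistical Association* 108, 656–665.

[15] S. Nazari and M. Arashi. 2026. Semiparametric Bayesian structure learning of nonparanormal directed acyclic graphs with local–global shrinkage. arXiv:2609.13007.

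[16] L. Schwartz. 1965. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete* 4, 10–26.

[17] W. Xie, C. Li, and P. Zhang. 2017. A factor-based Bayesian framework for risk analysis in stochastic simulations. *ACM Transactions on Modeling and Computer Simulation*. DOI: 10.1145/3154387.

## 6 APPENDIX

### 6.1 Proof for Lemma 3.1

**Proof.** From $\mathbf C^c\preceq t\mathbf C\preceq t^2\mathbf C^c$ we get $(t\mathbf C)^{-1}\preceq(\mathbf C^c)^{-1}$ and $\det(t\mathbf C)\le t^{2d}\det\mathbf C^c$. Hence $\phi_{\mathbf C^c}\le t^d\phi_{t\mathbf C}$ everywhere. Multiplying over the $m$ observations and integrating over the arrays with ranks $\mathbf r$ gives $\mathcal L_{\mathbf C^c}(\mathbf r)\le t^{dm}\mathcal L_{t\mathbf C}(\mathbf r)$. Scaling an array by $\sqrt t$ preserves its ranks, so $\mathcal L_{t\mathbf C}=\mathcal L_{\mathbf C}$. □

### 6.2 Proof for Theorem 3.2

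**Proof.** (i) Split the observations into $h=\lfloor m/2\rfloor\ge m/3$ disjoint pairs. Let $T_{jk}$ be the fraction of pairs that coordinates $j$ and $k$ order in opposite ways, and put $\hat C_{jk}=\cos(\pi T_{jk})$. The matrix $\hat{\mathbf C}$ is a function of $\mathbf r$.

Two centered jointly normal variables with correlation $\cos\theta$, $\theta\in[0,\pi]$, have opposite signs with probability $\theta/\pi$. Indeed, they are multiples of the projections of a rotation-invariant planar vector on two directions at angle $\theta$. So under $\mathrm P_{\mathbf C}$, $T_{jk}$ is an average of $h$ independent indicators with mean $\arccos(C_{jk})/\pi$.

Hoeffding's inequality [6] says that such an average deviates from its mean by at least $a$ with probability at most $2e^{-2ha^2}$. If $\|\hat{\mathbf C}-\mathbf C\|\ge\epsilon/2$, then some $T_{jk}$ with $j<k$ deviates by at least $\epsilon/(2\pi d)$. With $c=\epsilon^2/(6\pi^2d^2)$, it follows that

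$$\mathrm P_{\mathbf C}\big(\|\hat{\mathbf C}-\mathbf C\|\ge\epsilon/2\big)\le d^2e^{-cm}\quad\text{for every }\mathbf C.\tag{4}$$

Choose $t$ with $t^d=e^{c/2}$. By (B1) and (B2), $\Pi(U_t)>0$. Integrating Lemma 3.1 over $U_t$ gives $\mathcal L_{\mathbf C^c}(\mathbf r)/\bar{\mathcal L}(\mathbf r)\le e^{cm/2}/\Pi(U_t)$ for all $\mathbf r$. Therefore, by (1) and (4),

$$\begin{aligned}
\mathrm P\big(\|\hat{\mathbf C}-\tilde{\mathbf C}\|\ge\epsilon/2\big)
&=\sum_{\mathbf r}\frac{\mathcal L_{\mathbf C^c}(\mathbf r)}{\bar{\mathcal L}(\mathbf r)}\int\mathbf 1\big\{\|\hat{\mathbf C}(\mathbf r)-\mathbf C\|\ge\epsilon/2\big\}\,\mathcal L_{\mathbf C}(\mathbf r)\,\Pi(d\mathbf C)\\
&\le\frac{e^{cm/2}}{\Pi(U_t)}\int\mathrm P_{\mathbf C}\big(\|\hat{\mathbf C}-\mathbf C\|\ge\epsilon/2\big)\,\Pi(d\mathbf C)\ \le\ \frac{d^2e^{-cm/2}}{\Pi(U_t)} .
\end{aligned}$$

Adding (4) at $\mathbf C=\mathbf C^c$ and using the triangle inequality proves the bound with $M=2d^2/\Pi(U_t)$. The posterior probabilities in (i) thus have summable expectations, so they tend to zero almost surely.

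(ii) Moving the $j$th face of an orthant changes its probability by at most the change in the $j$th marginal probability. Replacing the marginals first and the correlation matrix second gives

$$\|\tilde F-F^c\|_\infty\le\sum_{j=1}^d\|\tilde F_j-F_j^c\|_\infty+\int|\phi_{\tilde{\mathbf C}}-\phi_{\mathbf C^c}|.$$

By Scheffé's lemma, $\int|\phi_{\mathbf C}-\phi_{\mathbf C^c}|\to0$ as $\mathbf C\to\mathbf C^c$. Both assertions now follow from (B3) and (i). □

### 6.3 Proof for Theorem 3.3

**Proof.** Write $G=G_F$, $\mathbf q^*=\mathbf q(F)$ and $\mathbf p=(p_1,\ldots,p_\gamma)$. On the compact set $0=u_0\le u_1\le\cdots\le u_{\gamma+1}=1$, define

$$K(\mathbf u)=\sum_{\ell=1}^{\gamma+1}(u_\ell-u_{\ell-1})\log\frac{u_\ell-u_{\ell-1}}{p_\ell-p_{\ell-1}},\qquad 0\log0=0 .$$

This relative entropy is continuous and nonnegative, and it vanishes only at $\mathbf u=\mathbf p$. Stirling's formula gives $\log i!=i\log i-i+O(\log n)$ uniformly in $0\le i\le n$. Inserting this in (2),

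$$\log s(\mathbf q)=-nK\big(H_n(q_1),\ldots,H_n(q_\gamma)\big)+O(\log n),\tag{5}$$

uniformly in $\mathbf q$ and in the outputs.

By (S3) and the definition of $q^*_\ell$, there is $a>0$ such that, for all $\ell$,

$$G(q_\ell^*-\epsilon)<p_\ell-a,\qquad G(q_\ell^*+\epsilon)>p_\ell+a.\tag{6}$$

Choose $\kappa>0$ such that $K(\mathbf u)\ge2\kappa$ when $\|\mathbf u-\mathbf p\|_\infty\ge a$. Then choose $a'>0$ such that $K(\mathbf u)\le\kappa$ when $\|\mathbf u-\mathbf p\|_\infty\le a'$. By (C1), $G(q_\ell^*)=p_\ell$, and there is $\eta>0$ such that, for all $\ell$,

$$|G(q_\ell^*\pm\eta)-p_\ell|<a'.\tag{7}$$

By (S1), with probability tending to one, the finitely many strict inequalities (6)–(7) hold with $H_n$ in place of $G$. On that event, monotonicity of $H_n$ shows that the value of $K$ in (5) is at least $2\kappa$ on $A=\{\|\mathbf q-\mathbf q^*\|_\infty>\epsilon\}$ and at most $\kappa$ on $V=\{\|\mathbf q-\mathbf q^*\|_\infty<\eta\}$. Since $\nu(V)>0$ by (S2),

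$$\nu_n(A)\le\frac{\sup_A s}{\nu(V)\inf_V s}\le\frac{e^{-n\kappa+O(\log n)}}{\nu(V)}\longrightarrow0 .\qquad\square$$

### 6.4 Proof for Theorem 3.4

**Proof.** Take $\delta$ from (D1) for the tolerance $\epsilon/2$. For a quantile draw made after simulating at $F$, put

$$e_n(F)=\sum_{\ell=1}^\gamma\mathrm P\big(|\tilde q_\ell-q_\ell(F)|>\epsilon/2\mid F\big)\le\gamma .$$

Theorem 3.3 gives $e_n(F)\to0$ for each sampled $F$. Every endpoint in (3) is one of the draws $\tilde q_{\ell,b}$, so a union bound over $b$ yields

$$\mathrm P(E_{m,n})\le B\,\mathrm P\big(\|\tilde F-F^c\|_\infty\ge\delta\big)+B\,\mathrm E\,e_n(\tilde F).$$

For fixed $m$, the last term vanishes as $n\to\infty$ by bounded convergence. The same is true for model-dependent budgets $n(\tilde F)$ that tend to infinity pointwise. The remaining term vanishes as $m\to\infty$ by Theorem 3.2. Finally, the conditional probability of $E_{m,n}$ has expectation $\mathrm P(E_{m,n})$, so Markov's inequality gives the conditional assertion. □
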